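# High-frequency suppression of firing in conductance-based neuron models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strong charge-balanced current of sufficiently high frequency acting on a membrane with Ohmic channels, arbitrary finite Markov kinetics and asymptotically regular rates. For all but finitely many values of the waveform asymmetry, a large ratio of amplitude to frequency makes the membrane respond as a passive linear medium. This holds after a transient, deep inside the stimulated region, to any prescribed accuracy on time windows of any prescribed length. An analytic waveform silences all such models with rational rate exponents if and only if its asymmetry is irrational. In particular, the sinusoid does not. For the Hodgkin–Huxley axon, we prove that a sinusoidal current on a long segment, switched on abruptly at its peak, blocks conduction for all time with no onset spike. This last result holds for an interval of voltage amplitudes between 380 and 400 mV.

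---

Rapidly alternating currents can stop a nerve from conducting, and they do so without injecting net charge [1]. Models of the effect are usually conductance-based, the prototype being that of Hodgkin and Huxley (HH) [2]. A simple explanation was given by Cubero, Baltanás and Casado-Pascual [3] for the FitzHugh–Nagumo (FHN) system. They found that a high-frequency (HF) signal flattens the cubic nonlinearity, so that excitability is lost beyond a critical ratio of amplitude to frequency.

Formal averaging and simulation have since revealed suppression of traveling FHN pulses [4] and of firing in particular conductance-based models [5–7]. Pyragas and Tass [7] argued from several examples that the effect is universal. Yet the argument of Ref. [3] depends on the cubic, whereas a channel current is linear in the voltage once the gates are fixed. A second difficulty is the *onset response*: switching the signal on normally fires the axon that it is meant to block [1,8].

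Here we give a condition on the waveform that guarantees loss of excitability for a general kinetic scheme, and show that it cannot be omitted. We then prove onset-free block for the HH axon. The model is

$$V_t=\Delta V-g(p)V+j(p)+S+\Gamma,\qquad p_t=p\,Q(V), \tag{1}$$

with $x\in\mathbb R^d$. The case $d=0$ is a single cell, for which all spatial conditions below are void. The row vector $p$ is a probability distribution on $N$ channel states, $Q(V)$ is a Markov generator, and

$$g(p)=g_L+\sum_i g_ip_i,\qquad j(p)=g_LE_L+\sum_i g_iE_ip_i,$$

with $g_L>0$ and $g_i\ge0$. Several channel types are included by taking a product of state spaces. Neither irreducibility nor detailed balance is required.

Each off-diagonal entry of $Q$ is either identically zero or a positive $C^1$ function $q_e$. We assume that these rates are *asymptotically regular*: $q_e'/q_e$ has finite limits $\lambda_e^\pm$ as $V\to\pm\infty$, and $\liminf q_e>0$ in at least one of the two directions. The usual constant, exponential, sigmoidal and asymptotically linear rates qualify. The *exponents* of the model are

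$$A_e=\max(\lambda_e^+,0),\qquad B_e=\max(-\lambda_e^-,0).$$

We speak of a *gate model* when $p$ is the joint law of independent two-state gates,

$$z_t=\alpha(V)(1-z)-\beta(V)z,\qquad \alpha,\beta>0. \tag{2}$$

The input $S(x,t)$ may be any measurable function with $|S|\le M$, for instance a realization of bounded noise. The initial voltage is bounded by $M$ and $M$-Lipschitz, and $p(\cdot,0)$ is measurable. We call such data admissible. A contraction argument and the maximum principle give a unique bounded mild solution for all $t\ge0$.

The HF signal acts on a measurable region $\Omega$:

$$\Gamma=\rho\,\omega\,\varphi'(\omega t)\,\mathbf 1_\Omega(x). \tag{3}$$

The waveform $\varphi$ is Lipschitz, $2\pi$-periodic, of zero mean and nonzero almost everywhere, with $\varphi(0)=0$. As in Ref. [3], $\rho$ measures the ratio of amplitude to frequency. Put $b=\max\varphi$ and $a=-\min\varphi$, and call $a/b$ the *asymmetry*. We say that $\varphi$ is *nonresonant* if

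$$b\sum_e\mu_eA_e=a\sum_e\nu_eB_e,\qquad \mu_e,\nu_e\in\{-1,0,1\}, \tag{4}$$

holds only when both sides vanish. For a given model this excludes finitely many asymmetries. For HH all the $A_e$ vanish, and nothing is excluded.

We begin by separating the fast motion. Following Ref. [3], the observable in $\Omega$ is $\hat V=V-\rho\varphi(\omega t)$. For estimates it is better to write $V=u+W$, where

$$W_t=\Delta W-g(p)W+\Gamma,\qquad u_t=\Delta u-g(p)u+j(p)+S, \tag{5}$$

and $W(\cdot,0)=0$. By the maximum principle, $|u|\le K:=M+(M+\max|j|)/g_L$. Hence $u_t-\Delta u$ is bounded. Standard heat estimates show that $u$ is uniformly Hölder continuous, and that $u_t$ is bounded in $L^2$ on unit cubes in $t\ge1$. None of these bounds depends on $\rho$, $\omega$ or $\Omega$.

Inside $\Omega$, define the averaged rates (see Refs. [5,6,9]) by

$$\bar q(u)=\frac1{2\pi}\int_0^{2\pi}q\big(u+\rho\varphi(\theta)\big)\,d\theta .$$

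Outside $\Omega$, let $\bar q=q$.

**Lemma 1.** *Fix $\rho$, $M$ and $d_0>0$. Consider points $x$ whose $d_0$-ball lies entirely inside or entirely outside $\Omega$. As $\omega\to\infty$, the following quantities tend to zero, uniformly in such $x$, in $t\ge0$, in $\Omega$ and in the admissible data:*

*(a) $W-\rho\varphi(\omega t)\mathbf 1_\Omega$;*

*(b) the increments of $r=p-\int_0^tp\,\bar Q(u)\,ds$ over time intervals of length at most one;*

*(c) $z-\bar z$, where $z\in[0,1]$ obeys Eq. (2), and $\bar z$ has the same initial value and the rates $\bar\alpha(u),\bar\beta(u)$.*

*Proof.* Constants may depend on $\rho$ and $M$. Let $H(t)=e^{t(\Delta-g_L)}$ and $Gf=\int_0^tH(t-s)f(s)\,ds$. On $L^\infty$ we have $\|H^{(i)}(t)\|\le Ct^{-i}e^{-g_Lt/2}$ for $i=0,1,2$.

Suppose that $f=O(1)$ has a time primitive of size $O(\omega^{-1})$. Split the integral at $s=t-1/\omega$ and integrate by parts in the earlier piece. This gives $Gf=O(\omega^{-1}\log\omega)$. If the primitive in turn has a primitive of size $O(\omega^{-2})$, a second integration gives $Gf=O(\omega^{-1})$.

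Consequently, $P=G\Gamma$ is bounded, and $P=\partial_tP_1$ with $P_1=G[\rho\varphi(\omega t)\mathbf 1_\Omega]=O(\omega^{-1})$. The difference $Z=W-P$ satisfies

$$Z_t=\Delta Z-gZ-(g-g_L)P .$$

Thus $Z$, $V$ and $p_t$ are bounded independently of $\omega$. The identity

$$(g-g_L)P=\partial_t[(g-g_L)P_1]-g_tP_1$$

now shows that $Z_0=-G[(g-g_L)P]$ is $O(\omega^{-1}\log\omega)$. Since $(\partial_t-\Delta+g)(Z-Z_0)=-(g-g_L)Z_0$, the same bound holds for $Z$.

At the points considered, $\kappa(t)=(H(t)\mathbf 1_\Omega)(x)$ has $\kappa'$ bounded and $\kappa''$ integrable, with bounds depending on $d_0$. One more integration by parts gives

$$P-\rho\varphi(\omega t)\mathbf 1_\Omega=\rho\int_0^t\kappa'(t-s)\varphi(\omega s)\,ds=O(\omega^{-1}).$$

This proves (a). Part (b) follows because $p$ and $u$ change by $o(1)$ during one period.

For (c), let $r_z$ be the corresponding error for Eq. (2). Then

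$$z-\bar z=\int_0^t e^{-\int_s^t(\bar\alpha+\bar\beta)}\,dr_z(s).$$

The weight is monotone in $s$ and decays exponentially in $t-s$. Apply the second mean value theorem on each unit interval and sum. ∎

From now on, $\omega_0(\rho)$ is chosen so that the errors in Lemma 1, with $d_0=1$, are at most $1/\rho$ for $\omega\ge\omega_0(\rho)$.

We turn to large $\rho$. The averaged rates may diverge on many different scales, and each may remain sensitive to $u$. Nevertheless, this sensitivity cancels in the stochastic matrix

$$R_\rho(u)=\big(I-\bar Q(u)\big)^{-1}.$$

To see this we compare the weights of graphs on an exponential scale, an idea familiar from the work of Freidlin and Wentzell [10].

**Lemma 2.** *Let $\varphi$ be nonresonant. As $\rho\to\infty$, uniformly for $|u|\le K$, the rates $\bar q_e(u)$ stay bounded away from zero and $R_\rho'(u)\to0$. In a gate model, the derivative of each $\bar\alpha/(\bar\alpha+\bar\beta)$ also tends to zero.*

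*Proof.* The lower bound follows from the $\liminf$ assumption, since $\varphi$ takes both signs. We claim that

$$\frac{\log\bar q}{\rho}\to\max(Ab,Ba),\qquad
\frac{\bar q'}{\bar q}\to\begin{cases}A,&Ab>Ba,\\-B,&Ab<Ba,\\0,&A=B=0.\end{cases} \tag{6}$$

Nonresonance leaves no other case. In all three,

$$\rho^{-1}\log q(u+\rho\varphi)\le A\varphi_++B\varphi_-+o(1).$$

If $Ab>Ba$, this bound is asymptotically an equality on $\{\varphi>b/2\}$. That gives the first limit. It also shows that the probability measure proportional to $q(u+\rho\varphi)\,d\theta$ concentrates on this set. There the bounded function $q'/q$ tends to $A$, which gives the second limit. The case $Ab<Ba$ is symmetric.

If $A=B=0$, the first limit follows from the upper and lower bounds. Given $\eta>0$, we have $|q'|\le\eta(1+q)$ outside a bounded voltage interval. The fraction of a period that $u+\rho\varphi$ spends in this interval tends to zero. Since $\bar q$ is bounded below, $\bar q'/\bar q\to0$.

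A *forest* is a set $F$ of transitions, possibly empty, with no directed cycle and at most one transition leaving each state. Its weight is $w_F=\prod_{e\in F}\bar q_e$, and we put $\pi_F=w_F/\sum_{F'}w_{F'}$. The matrix-forest theorem [11] states that $(R_\rho)_{ij}$ is the sum of $\pi_F$ over the forests in which the path from $i$ ends at $j$.

Let $A_F$ be the sum of $A_e$ over those $e\in F$ with $A_eb>B_ea$. Let $B_F$ be the sum of $B_e$ over those with the opposite inequality. By Eq. (6),

$$\rho^{-1}\log w_F\to bA_F+aB_F,\qquad (\log w_F)'\to A_F-B_F .$$

Thus $\pi_F\to0$ unless $F$ maximizes $bA_F+aB_F$. By nonresonance, all maximizers have the same $A_F$ and the same $B_F$. Therefore

$$\pi_F'=\sum_{F'}\pi_F\pi_{F'}\big[(\log w_F)'-(\log w_{F'})'\big]\to0 .$$

The same calculation with the two weights $\bar\alpha,\bar\beta$ proves the last assertion. ∎

This cancellation removes the excitability of the membrane.

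**Theorem 1.** *Fix a model as above, a nonresonant waveform, and $M,T,\delta>0$. There are $\rho_c$ and $\ell$ with the following property. Let $\rho\ge\rho_c$, $\omega\ge\omega_0(\rho)$ and $t_0\ge\ell$, and let $\Omega$ contain the ball of radius $\ell$ about $x_0$. Then, for all admissible data:*

*(i) There is a time-independent field of probability vectors $p_*(x)$, which may depend on the solution and on $(x_0,t_0)$, such that the solution of the passive equation*

$$v_t=\Delta v-g(p_*)v+j(p_*)+S,\qquad v(\cdot,0)=V(\cdot,0), \tag{7}$$

*satisfies $|\hat V-v|\le\delta$ for $|x-x_0|\le T$ and $t_0\le t\le t_0+T$.*

*(ii) In a gate model, $p_*$ can be taken to be the constant distribution with gates $z_*=\bar\alpha(0)/[\bar\alpha(0)+\bar\beta(0)]$. The same $v$ then serves for all $t\ge\ell$.*

*(iii) If $S$ is time-independent inside $\Omega$, then, whatever it does outside,*

$$|\hat V(x_0,t)-\hat V(x_0,t_0)|\le3\delta\qquad(t_0\le t\le t_0+T).$$

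In case (iii), no spike of a prescribed height and rise time ever occurs at $x_0$ after the transient, whether it starts there or arrives from elsewhere.

*Proof.* Suppose that (i) fails. Then there are counterexamples with $\rho_k\to\infty$, times $t_k\to\infty$, and balls about $x_k$ whose radii tend to infinity. Translate $(x_k,t_k)$ to the origin. Along a subsequence:

- $u_k\to u$ locally uniformly on $\mathbb R^{d+1}$, and so does $\hat V_k$, by Lemma 1;
- $p_k\to p$ and $S_k\to S$ weak-$*$ in $L^\infty$;
- $R_{\rho_k}(0)$ converges to a constant matrix $R$.

By Lemma 2, $R_k:=R_{\rho_k}(u_k)$ tends to $R$ uniformly, and $\partial_tR_k=R_{\rho_k}'(u_k)\,\partial_tu_k$ tends to zero in $L^2_{\rm loc}$. Normalize $r_k$ to vanish at the new time origin, so that $r_k\to0$ locally uniformly. Since $\bar QR_\rho=R_\rho-I$,

$$\partial_t\big[(p_k-r_k)R_k\big]=p_k(R_k-I)+(p_k-r_k)\,\partial_tR_k .$$

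The divergent rates no longer appear, and we can pass to the limit in distributions:

$$\partial_t(pR)=p(R-I). \tag{8}$$

We show that bounded solutions of Eq. (8) on the whole time axis are constant in time. Integrate $p$ against a spatial test function to obtain a bounded vector $y(t)$. Its Fourier transform satisfies $\tilde y(\xi)[(1-i\xi)R-I]=0$.

If this matrix were singular at some $\xi\ne0$, then $1/(1-i\xi)$ would be an eigenvalue of $R$. The generators $\bar Q(0)$ would then have eigenvalues $\lambda_k\to i\xi$. We may assume $N\ge3$, by adding unused states. The Dmitriev–Dynkin theorem [12] states that every eigenvalue $\mu$ of an $N\times N$ stochastic matrix satisfies $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/N)\le1$. Applied to $I+\tau\bar Q(0)$ with small $\tau>0$, it gives

$$\operatorname{Re}\lambda_k+|\operatorname{Im}\lambda_k|\tan(\pi/N)\le0,$$

which is a contradiction. So $\tilde y$ is supported at zero. Hence $y$ is a bounded polynomial, and $p=p_*(x)$.

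Define $v_k$ by Eq. (7) with this $p_*$ and the data of the $k$th counterexample, in the translated coordinates. The $v_k$ are bounded and equicontinuous. Every subsequential limit solves, on $\mathbb R^{d+1}$, the same linear equation as $u$, because $g$ and $j$ are affine in $p$. Since $g\ge g_L$, this equation has only one bounded solution. Thus $\hat V_k-v_k\to0$ locally uniformly, contrary to assumption.

For (ii), argue by contradiction in the same way. By Lemma 2, each $\bar z$ relaxes at a rate bounded below toward a value within $o(1)$ of $z_*$. By Lemma 1(c), $p_k$ then differs from the constant distribution in (ii) by $o(1)$, locally uniformly. We may therefore use that distribution to define $v_k$.

For (iii), the maximum principle gives, for every $s\ge0$,

$$|v(x_0,t_0+s)-v(x_0,t_0)|\le2Ke^{-g_Lt_0}+2M\,(G\mathbf 1_{\Omega^c})(x_0,t_0).$$

This is at most $\delta$ after enlarging $\ell$. Combine it with (i). ∎

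The resonances (4) are a real obstruction. Say that a waveform *silences* a model if conclusion (iii) holds for all $M,T,\delta$, with suitable $\rho_c$, $\ell$ and $\omega_0(\rho)$.

**Theorem 2.** *A real-analytic waveform silences every model (1) with asymptotically regular rates and rational exponents if and only if $a/b$ is irrational. If $a/b$ is rational, there is a four-state cell with $S=0$, an initial state, and $\delta,T>0$ such that, for all large $\rho$ and all $\omega\ge\omega_0(\rho)$, $\hat V$ varies by more than $\delta$ on every time interval of length $T$.*

*Proof.* An irrational asymmetry is nonresonant for rational exponents, so Theorem 1 applies.

Now let $a/b$ be rational. Choose rational $A,B>0$ with $Ab=Ba$ and $A+B>6$. Let $2j_+$ and $2j_-$ be the highest orders of the zeros of $b-\varphi$ and $a+\varphi$, respectively. Set

$$\alpha=c_+(1+V^2)^{1/(4j_+)}e^{AV},\qquad \beta=c_-(1+V^2)^{1/(4j_-)}e^{-BV}.$$

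By Laplace's method, the constants $c_\pm>0$ can be chosen so that $e^{-Ab\rho}\bar\alpha(u)\to e^{Au}$ and $e^{-Ab\rho}\bar\beta(u)\to e^{-Bu}$, locally uniformly in $u$.

The channel has two binary coordinates. The first switches on and off with rates $\alpha$ and $\beta$. The second jumps to the value of the first at rate one. Their means $s,w$ therefore obey Eq. (2) and $\dot w=s-w$, respectively. Take the Ohmic current

$$(V-1)+s(V-2)+w(V+4).$$

Let $\sigma(u)=1/(1+e^{-(A+B)u})$, and start from $V=1$, $s=\sigma(1)$, $w=0$.

As $\rho\to\infty$, we have $\bar\alpha+\bar\beta\to\infty$ and $\bar\alpha/(\bar\alpha+\bar\beta)\to\sigma$, while $\dot u$ stays bounded. Together with Lemma 1(c), this gives $s-\sigma(u)\to0$ uniformly in time. Up to uniformly vanishing errors, $(u,w)$ thus solves

$$\dot u=1+2\sigma(u)-4w-[1+\sigma(u)+w]u,\qquad \dot w=\sigma(u)-w. \tag{9}$$

An equilibrium satisfies $1-2\sigma(u)=[1+2\sigma(u)]u$, so the only one is $(0,1/2)$. Its Jacobian has determinant $2+2\sigma'(0)>0$ and trace $2\sigma'(0)-3>0$. Hence the flow crosses some small ellipse around it strictly outward. For large $\rho$, our solution never enters this ellipse.

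If no $\delta,T$ had the stated property, compactness would give a forward orbit of Eq. (9) that avoids the interior of the ellipse and has constant $u$. Along it $w\to\sigma(u)$, which would produce a second equilibrium. ∎

For example, $\sin\theta+(\sqrt2/8)\cos2\theta$, shifted so that it vanishes at zero, has asymmetry $(8+\sqrt2)/(8-\sqrt2)$. This single waveform silences every model in Theorem 2. The sinusoid, whose asymmetry is one, does not.

Theorem 1 says nothing about the edges of the stimulated region or about the initial transient, which is where an onset response arises. We now control both for the HH axon. Voltages are in mV, times are in ms, and the unit of length makes the diffusion coefficient one. The equation is

$$V_t=V_{xx}-120m^3h(V-115)-36n^4(V+12)-0.3(V-E_L)+S+\rho\omega\cos(\omega t)\mathbf 1_{(-L,0)} . \tag{10}$$

The gates obey Eq. (2) with

$$\alpha_m=\frac{0.1(25-V)}{e^{(25-V)/10}-1},\qquad \alpha_h=0.07e^{-V/20},\qquad \alpha_n=\frac{0.01(10-V)}{e^{(10-V)/10}-1},$$

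$$\beta_m=4e^{-V/18},\qquad \beta_h=\frac1{e^{(30-V)/10}+1},\qquad \beta_n=0.125e^{-V/80}.$$

At rest, $V=0$, $m_r\approx0.052932$, $h_r\approx0.596121$ and $n_r\approx0.317677$. The value $E_L\approx10.599$ is fixed by requiring the resting current to vanish.

**Theorem 3.** *There is a nonempty open interval $\mathcal I\subset(380,400)$ with the following property. Fix $\rho\in\mathcal I$ and $M>0$, and let $L$ and $\omega$ be sufficiently large. For all admissible data such that, on $x>-L$, the axon starts at rest and $S=0$,*

$$|V(x,t)|<2\ \mathrm{mV}\qquad\text{for all }x\ge1\text{ and }t\ge0 .$$

The bound covers both the switching-on and any spike train that the input generates upstream.

*Proof.* The idea is that the signal closes the sodium channels, and that at the right amplitude the averaged potassium current balances the leak at the original resting potential.

*Choice of amplitude.* We have $\bar\beta_n(0)=0.125\,I_0(\rho/80)$, with $I_0$ the modified Bessel function. From $(V-10)_+\le100\alpha_n\le(V-10)_++10$ we get

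$$\rho/\pi-5\le100\,\bar\alpha_n(0)\le\rho/\pi+10 .$$

Let $n_\rho=\bar\alpha_n(0)/[\bar\alpha_n(0)+\bar\beta_n(0)]$. The balance $432n_\rho^4=0.3E_L$ requires $n_\rho\approx0.292904$, that is, $\bar\beta_n(0)/\bar\alpha_n(0)\approx2.414$. Since $I_0(4.75)\approx21.804$ and $I_0(5)\approx27.240$, this ratio is below $2.36$ at $\rho=380$ and above $2.47$ at $\rho=400$. By continuity, there is an open interval $\mathcal I$ on which

$$|432n_\rho^4-0.3E_L|<5\times10^{-6}. \tag{11}$$

During one sixth of each period, $\sin\theta\le-\sqrt3/2$. For $u\le115$ this gives the first of the bounds

$$\bar\beta_m(u)>9\times10^4,\qquad \bar\alpha_m(u)\le\alpha_m(515)<50 . \tag{12}$$

*Reduction to a limiting problem.* For $x>0$, use the gates of Lemma 1(c) to define

$$\mathcal N=\max\Big\{|u|,\ \frac{|\bar n-n_r|}{0.0017},\ \frac{|\bar h-h_r|}{0.004}\Big\}.$$

By Lemma 1(a), it suffices to show that $\sup_{x>0}\mathcal N<1$ at all times. Suppose that this fails along $L_k,\omega_k\to\infty$. Let $t_k$ be the first time at which the supremum equals one, and choose $x_k>0$ with $\mathcal N(x_k,t_k)\to1$.

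Translate $x_k$ to zero. Along a subsequence, the right end of the electrode tends to some $x_*\in[-\infty,0]$, and one of two cases occurs:

- **Case A:** $t_k\to t_*<\infty$. The limit will start from rest at $t=0$.
- **Case B:** $t_k\to\infty$. We translate $t_k$ to $t_*=0$, and the limit will exist for all $t\le0$.

Extract a locally uniform limit $u$. Gate equations forget their initial values exponentially. By Lemma 1(c), the true gates therefore converge at every $x\ne x_*$ to gates driven by $u$. These have averaged rates for $x<x_*$, and we use the original rates for $x\ge x_*$. Dropping the bars on the gates, we obtain

$$u_t-u_{xx}+gu=J, \tag{13}$$

where

$$g=0.3+36n^4+120m^3h,\qquad J=13800m^3h-432n^4+0.3E_L .$$

The maximum principle gives $-12\le u\le115$. Moreover, $\mathcal N\le1$ for $x\ge x_*$, and $\mathcal N(0,t_*)=1$. We shall contradict this last equality.

*Estimates for one gate.* Let $z_*$ be the equilibrium of a gate at $u=0$, and put $\zeta=z-z_*$. Then $\zeta_t=-k\zeta+cu$, where $k=\alpha+\beta$ and

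$$c=(1-z_*)\frac{\alpha(u)-\alpha(0)}u-z_*\frac{\beta(u)-\beta(0)}u .$$

The following bounds hold.

| Gate | Range of $u$ | Lower bound $k_0$ for $k$ | Range of $c$ |
|---|---|---|---|
| $m$ | $[-1,1]$ | $3.99$ | $[0,\,0.0272]$ |
| $h$ | $[-1,1]$ | $0.109$ | $[-0.0043,\,0]$ |
| $n$ | $[-1,1]$ | $0.178$ | $[0.0027,\,0.0029]$ |
| averaged $n$ | $[-1,1]$ | $3.9$ | $[0.005,\,0.021]$ |
| averaged $n$ | $[-12,115]$ | $1.03$ | $[0.005,\,0.021]$ |

The first three rows follow by evaluating each rate at $0$ and $\pm1$, since the rates are monotone and convex on $[-1,1]$. For the last two, use $0\le\bar\alpha_n'\le0.01$, $\bar\alpha_n(0)\ge1.159$, and $\bar\beta_n(u)=\bar\beta_n(0)e^{-u/80}$ with $2.797\le\bar\beta_n(0)\le3.41$.

Given a final time $t_1\le t_*$, put $\varepsilon=10^{-3}$ and

$$\langle f_1,f_2\rangle=\int^{t_1}e^{\varepsilon(t-t_1)}f_1f_2\,dt .$$

The lower limit is $0$ in case A and $-\infty$ in case B. Write $\|\cdot\|$ for the associated norm, $U(t)=\sup_{x,\,s\le t}|u|$, and $c_1$ for the bound on $|c|$ in the table. Assume $\zeta(0)=0$ in case A. Variation of constants gives

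$$|\zeta|\le\frac{c_1U}{k_0},\qquad \|\zeta\|\le\frac{c_1\|u\|}{k_0-\varepsilon/2},\qquad |\zeta(t_1)|\le\frac{c_1\|u\|}{\sqrt{2k_0-\varepsilon}} . \tag{14}$$

For $x\ge x_*$ we may also replace $U$ by $1$, and in case A we have there $|\zeta|\le c_1t$.

The potassium feedback is too strong to be bounded in absolute value, but it is dissipative. Write $(z_*+\zeta)^4-z_*^4=\chi\zeta$, where $\chi\ge0$. Let $E$ be the primitive of this increasing function of $\zeta$ with $E(0)=0$, so that $0\le E\le\chi\zeta^2$. If $|c-c_0|\le c_2$ with $c_0>0$, then

$$c_0u\chi\zeta\ge E_t+\chi\big(k_0\zeta^2-c_2|u\zeta|\big).$$

Integrating with the weight and completing the square, we find

$$\langle u,\chi\zeta\rangle\ge-\frac{c_2^2}{4c_0(k_0-\varepsilon)}\,\langle u,\chi u\rangle . \tag{15}$$

We take $c_0$ and $c_2$ to be the midpoint and half-width of the ranges in the table.

The function $Y(x)=\|u(x,\cdot)\|^2$ is bounded and has a locally absolutely continuous derivative. By Eq. (13),

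$$\tfrac12Y''\ge\langle u,gu-J\rangle-\tfrac\varepsilon2Y . \tag{16}$$

We shall use the following form of the maximum principle: if $Y''$ is bounded below by a positive constant on $\{Y>Y_0\}$, then $Y\le Y_0$ on the whole line.

*The unstimulated side, $x>x_*$.* Here $\mathcal N\le1$, so $g\ge0.658$. Equation (14) gives $m\le0.05975$. Split

$$J=13800h(m^3-m_r^3)+13800m_r^3(h-h_r)-432(n^4-n_r^4).$$

The three terms are bounded by $79|\zeta_m|$, $2.1|\zeta_h|$ and $57|\zeta_n|$. Hence

$$|J|\le0.646<0.99g,\qquad\text{and in case A}\quad |J|\le0.54U+0.18t . \tag{17}$$

Apply the second estimate of Eq. (14) to the first two terms, and Eq. (15) to the third. Then

$$\tfrac12Y''\ge(0.658-0.54-0.084-0.001-0.0005)Y\ge0.03Y . \tag{18}$$

*Case B.* For $x<x_*$, Eq. (12) gives $m\le50/90000$. With Eq. (11), this implies

$$J=-432(n^4-n_\rho^4)+J_0,\qquad |J_0|\le\eta:=10^{-5}.$$

By the last row of the table and Eq. (15), the potassium term lowers the right side of Eq. (16) by at most $0.54\langle u,\chi u\rangle$. Since $\chi\le4\max(n,0.3)^3$, we have $g-0.54\chi\ge0.24$. Combining this with Eq. (18),

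$$\tfrac12Y''\ge0.03Y-\eta\sqrt{Y/\varepsilon}$$

on the whole line. Thus $\|u\|\le0.011$ for every $x$ and every $t_1\le0$.

The last estimate of Eq. (14) now gives $|\zeta|\le2\times10^{-4}$ for every gate in the table. Therefore $|J|\le0.03$ everywhere, and $|u|\le0.1$ because $g\ge0.3$. This contradicts $\mathcal N(0,t_*)=1$.

*Case A.* Let $t_1\le t_*$ be the largest time up to which $|u|\le1$ on the whole line. For $x<x_*$, let $\tilde n$ solve the averaged equation for $n$ with initial value $n_\rho$. On $[0,t_1]$,

$$|\tilde n-n_\rho|\le0.0054U,\qquad 0\le n-\tilde n\le0.0248e^{-3.9t}.$$

In particular, $g\ge0.5459$ and $432|\tilde n^4-n_\rho^4|\le0.25U$. By Eq. (12) and convexity of the cube, $13800m^3\le3\times10^{-6}+2.1e^{-90000t}$. It follows that

$$J=-432(\tilde n^4-n_\rho^4)+J_0,\qquad |J_0|\le f+\eta, \tag{19}$$

where $f(t)=1.3e^{-3.9t}+2.1e^{-90000t}$.

Put $\Theta(t)=\int_0^t[f(s)+\eta+0.18s]\,ds$. Equations (17) and (19) give $|J|\le0.9gU+\Theta'$ on both sides of $x_*$. If $U\le\Theta+C$ on $[0,t_1]$ with $C\ge0$, then $\pm(\Theta+0.9C)$ are barriers for Eq. (13). As $\Theta$ is increasing, this gives $U\le\Theta+0.9C$. Iterating, we obtain $U\le\Theta$.

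Now $\Theta(1)<0.43$, and for $t\ge1$ we have $|J|\le0.99g$ on both sides. Hence $|u|\le0.99$ on $[0,t_1]$. By uniform continuity, $t_1=t_*$.

It remains to bound the slow gates. Direct integration gives

$$\langle|u|,f\rangle\le\int_0^\infty\Theta f\,dt=\tfrac12\Big(\int_0^\infty f\,dt\Big)^2+\int_0^\infty(\eta t+0.09t^2)f\,dt<0.06 .$$

For $x<x_*$, apply Eq. (15) to $\tilde n$, with $k_0=3.9$ and $\chi\le0.1063$. The potassium term costs at most $0.015Y$, so

$$\tfrac12Y''\ge0.53Y-0.06-\eta\sqrt{Y/\varepsilon}.$$

The right side exceeds $10^{-3}$ when $Y\ge0.34^2$. Together with Eq. (18), this gives $\|u\|\le0.34$ for every $x$. By Eq. (14), at $(0,t_*)$,

$$|n-n_r|\le\frac{0.0029\times0.34}{\sqrt{0.355}}<0.00166,\qquad |h-h_r|\le\frac{0.0043\times0.34}{\sqrt{0.217}}<0.0032 .$$

Therefore $\mathcal N(0,t_*)<1$, which is again a contradiction. ∎

The closest rigorous results that we know concern FHN equations. Cerpa *et al.* [13] proved that a slow amplitude ramp avoids onset spikes in a single FHN cell, provided its equilibrium stays stable along the ramp. For the FHN cable, Refs. [14,15] justify averaging for all time, for small oscillations and data near rest. Courdurier and Paduro [16] prove block by stationary heterogeneities, using barriers that require strong damping at rest. Theorem 1 covers general channel kinetics and arbitrarily large admissible data, and Theorem 3 needs no ramp. Onset-free block has previously been obtained by numerical waveform optimization [17] and by slow ramps [18]. The waveform of Ref. [17] inactivates the sodium channels, whereas in Theorem 3 their activation gates are held shut.

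To summarize, the loss of excitability found for the FHN system in Ref. [3] extends to Ohmic membranes with asymptotically regular rates, for every nonresonant waveform. The mechanism is different: the channel populations stop responding to the slow voltage. Resonant waveforms can fail however large $\rho$ is. For the HH axon, an abruptly started sinusoid can block conduction with no onset spike.

These are statements about the equations. The thresholds for frequency and electrode length are not explicit, the amplitude in Theorem 3 lies beyond the voltages at which the HH rates were measured, and we have not treated the response to switching the signal off.

---

[1] K. L. Kilgore and N. Bhadra, Neuromodulation **17**, 242 (2014).

[2] A. L. Hodgkin and A. F. Huxley, J. Physiol. **117**, 500 (1952).

[3] D. Cubero, J. P. Baltanás, and J. Casado-Pascual, Phys. Rev. E **73**, 061102 (2006); arXiv:cond-mat/0606496.

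[4] I. Ratas and K. Pyragas, Nonlinear Dyn. **67**, 2899 (2012).

[5] K. Pyragas, V. Novičenko, and P. A. Tass, Biol. Cybern. **107**, 669 (2013).

[6] S. H. Weinberg, PLoS ONE **8**, e81402 (2013).

[7] K. Pyragas and P. A. Tass, Lith. J. Phys. **56**, 223 (2016).

[8] N. Bhadra, E. A. Lahowetz, S. T. Foldes, and K. L. Kilgore, J. Comput. Neurosci. **22**, 313 (2007).

[9] C. A. Cain, IEEE Trans. Microwave Theory Tech. **28**, 142 (1980).

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984), Chap. 6.

[11] P. Chebotarev and R. Agaev, Linear Algebra Appl. **356**, 253 (2002).

[12] N. Dmitriev and E. Dynkin, Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167 (1946); see also R. B. Kellogg and A. B. Stephens, Linear Algebra Appl. **20**, 179 (1978).

[13] E. Cerpa, N. Corrales, M. Courdurier, L. E. Medina, and E. Paduro, arXiv:2402.05886.

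[14] E. Cerpa, M. Courdurier, E. Hernández, L. E. Medina, and E. Paduro, arXiv:2305.00123.

[15] A. Rodríguez and E. Cerpa, arXiv:2609.09636.

[16] M. Courdurier and E. Paduro, arXiv:2609.14944.

[17] G. Yi and W. M. Grill, PLoS Comput. Biol. **16**, e1007766 (2020).

[18] E. Peña *et al.*, "Ramped kilohertz-frequency signals produce nerve conduction block without onset response," J. Neural Eng. (2025).
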